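# The Bit Size of Sparse Linear Programs for Planning in Large MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the reduced linear program of Neu and Okolo (2022) can be made. That program keeps Bellman constraints at only $m$ core state-action pairs, but each constraint still involves the whole state space. For linear MDPs with $d$ features, $A\ge2$ actions and discount factor $\gamma\ge1/2$, we determine how many bits about the dynamics must be kept in order to recover the optimal Q-function of every nonnegative linear reward with relative error $\varepsilon$. When $d$ is at least logarithmic in $A/((1-\gamma)\varepsilon)$, the answer is

$$\widetilde\Theta\left(\frac{d^2A\,\min\{d,\log m\}}{(1-\gamma)\,\varepsilon^2}\right),$$

where the hidden logarithmic factors depend neither on $m$ nor on the number of states. The lower bound holds for every representation, linear program or otherwise. The upper bound comes from recording many states coarsely and a few states precisely. In particular, a core set of polynomial size saves a factor of $d$, up to logarithms.

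**Keywords:** Markov decision processes, linear programming, core sets, model compression

## 1. Introduction

Since Manne (1960) wrote optimal control as a linear program (LP), much effort has gone into making that program smaller. Linear function approximation removes variables (Schweitzer and Seidmann, 1985; De Farias and Van Roy, 2003), and core sets remove constraints (Lakshminarayanan et al., 2017; Shariff and Szepesvári, 2020). Neu and Okolo (2022) apply both reductions to the Q-function LP of Mehta and Meyn (2009). In a linear MDP, the resulting program has $d$ variables and $m$ convex constraints, and it returns the optimal Q-function of any linear reward.

These counts leave out the coefficients. Each constraint averages a maximum over actions across all successor states, so writing it down may require the entire state space. With a single action this is harmless, because the averages collapse into a $d\times d$ matrix. We ask what replaces that matrix when there is a choice of actions: *how much information about the dynamics does the reduced program need to contain?*

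We answer this up to logarithmic factors. A second action already makes the size polynomial in the accuracy and the horizon, whereas one action requires only their logarithms. The number of core pairs enters through $\log m$, until this saturates at $d$. The cost is what one would pay for storing $d^2/((1-\gamma)\varepsilon^2)$ states if each action could be described by naming one core pair, even though its feature vector may mix $d$ of them. To achieve this, we combine Maurey's empirical method with multilevel Monte Carlo. The linear dependence on the horizon comes from a strengthening of the usual total variance argument.

## 2. Preliminaries

We consider a discounted MDP with a finite state space $\mathcal X$, a set of $A$ actions, transition matrix $P$, reward vector $r$ and discount factor $\gamma\in(0,1)$. We write $\eta=1-\gamma$, $H=1/\eta$, $[k]=\{1,\dots,k\}$ and $t_+=\max\{t,0\}$. The optimal value functions are the unique solution of

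$$Q^*=r+\gamma PV^*,\qquad V^*(x)=\max_aQ^*(x,a).$$

A feature map assigns a vector $\varphi(x,a)\in\mathbb R^d$ to each pair, and $\Phi$ is the matrix with these rows. For $\theta\in\mathbb R^d$, let $Q_\theta=\Phi\theta$ and $V_\theta(x)=\max_aQ_\theta(x,a)$. The letter $C$ denotes positive absolute constants that may change from line to line.

We use the Gilbert–Varshamov bound in the following form. For every $N$, the cube $\{0,1\}^N$ contains at least $e^{N/8}$ words with pairwise Hamming distances at least $N/4$. We call such a set a *code* of length $N$.

## 3. Summaries of the Reduced Linear Program

We work in the setting of Proposition 1 of Neu and Okolo (2022), where their reduction is exact.

**Assumption 1** *(Core pairs) There are $m$ state-action pairs, with features $\varphi_1,\dots,\varphi_m$, and probability distributions $b(\cdot|x,a)$ on $[m]$ such that $\varphi(x,a)=\sum_jb(j|x,a)\varphi_j$ for all $(x,a)$.*

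**Assumption 2** *(Linear dynamics) $P=\Phi W$ for some matrix $W$.*

Let $\widetilde\Phi$ be the matrix of core features and $P_j$ the next-state distribution of core pair $j$. For a reward $r=\Phi\delta$ and a fully supported distribution $\xi_0$ on pairs, the Reduced Approximate Linear Program (RALP) is

$$\min_\theta\ \langle\xi_0,Q_\theta\rangle\quad\text{subject to}\quad\langle\varphi_j,\theta\rangle\ge\langle\varphi_j,\delta\rangle+\gamma\sum_xP_j(x)V_\theta(x)\quad(j\in[m]).$$

Its solution satisfies $Q_\theta=Q^*$. The reward enters only through $\delta$. We want to compress everything else.

**Definition 1** *Fix $\widetilde\Phi$, $A$ and $\gamma$. A* model *is a pair $(\Phi,P)$, on any finite state space, that satisfies Assumptions 1 and 2 with core features $\widetilde\Phi$. An* $\varepsilon$-summary *consists of an encoder from models to bit strings of a fixed length, and a decoder from a string and a vector $\delta$ to a vector $\theta$. For every model and every reward $r=\Phi\delta\ge0$, we require*

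$$\|Q_\theta-Q^*\|_\infty\le\varepsilon\|Q^*\|_\infty .$$

*We denote by $\mathsf B(d,m,A,\gamma,\varepsilon)$ the least length that suffices for every $\widetilde\Phi$ with at most $m$ rows and $d$ columns.*

The core features are known to the decoder and are not counted. For rewards in $[0,1]$, the requirement implies error at most $\varepsilon$ in the normalized values $(1-\gamma)Q^*$. Any LP that replaces the RALP with this accuracy, and takes $\delta$ as a parameter, is an $\varepsilon$-summary. Thus $\mathsf B$ lower bounds the worst-case encoding length of every such LP.

## 4. Size Bounds

We prove the lower bound in Section 4.1 and give the matching upper bound in Section 4.2. For comparison, when $A=1$ the map from rewards to values is linear, and rounding its matrix in the coordinates of Lemma 4 gives a summary with $O(d^2\log(2dH/\varepsilon))$ bits.

### 4.1 Models that cannot be compressed

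**Proposition 2** *There are absolute constants $c_0,C_0,\varepsilon_0>0$ such that, if $A\ge2$, $\gamma\ge1/2$, $\varepsilon\le\varepsilon_0$ and $m\ge d\ge C_0\log(AH/\varepsilon)$, then*

$$\mathsf B(d,m,A,\gamma,\varepsilon)\ \ge\ c_0\,\frac{d^2AH\min\{d,\log m\}}{\varepsilon^2\log^5(1/\varepsilon)} .$$

*This holds even if the decoder knows all of $\Phi$.*

The hard models are stopping problems. Each state presents $A-1$ offers, and the agent can accept one or wait for a new state. The reward can single out one action within a group of states of probability about $1/H$, and the agent is patient enough to wait for that group. The reward can also select one of about $\min\{d,\log m\}$ bits carried by the offer. Each such selection exposes a separate codeword of length about $d/\varepsilon^2$. There is room in the feature space for order $d$ of these stopping problems.

**Proof of Proposition 2** Let $s$ be the largest positive integer with

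$$3072\,(s+1)(2s+1)\,2^{s/2}\varepsilon<1 .$$

Then $s\le2\log_2(1/\varepsilon)$ and $2^s\ge 1/(C\varepsilon^2\log^4(1/\varepsilon))$. Set

$$h=\lceil H\rceil,\quad s'=\lceil8\ln(hA)\rceil,\quad J=\lfloor d/4\rfloor,\quad B=\Big\lfloor\frac d{8s+4}\Big\rfloor,\quad L=\big\lfloor\min\{d/4,\log_2(m/4)\}\big\rfloor .$$

Give each $(g,a)\in[h]\times[A-1]$ its own address $\mathrm{ad}(g,a)$ from a code of length $s'$.

*Features.* The following core features are distinct standard basis vectors:

- $\mathsf{sink}$, and $\mathsf{wait}_j$ for $j\in[J]$;
- $\mathsf{thr}_\beta$ and $\mathsf{item}_{\beta,u,e}$ for $\beta\in[B]$, $u\in[s]$, $e\in\{0,1\}$;
- $\mathsf{addr}_{u,e}$ for $u\in[s']$, $e\in\{0,1\}$.

For large $C_0$ there are at most $3d/4-2$ of them. The remaining core features are $\mathsf{load}_z$, $z\in\{0,1\}^L$, which equal $(1,z)$ on $L+1$ further coordinates and vanish elsewhere. This uses at most $d$ coordinates and at most $m$ core features.

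Each core feature has an auxiliary state, all of whose actions carry that feature. The other states are all tuples

$$x=(j,g,\beta,i,z^1,\dots,z^{A-1})\in[J]\times[h]\times[B]\times\{0,1\}^s\times(\{0,1\}^L)^{A-1}.$$

At such a state, action $0$ has feature $\mathsf{wait}_j$, and action $a\in[A-1]$ has feature

$$\frac14\Big(\frac1s\sum_{u}\mathsf{item}_{\beta,u,i_u}+\mathsf{thr}_\beta+\frac1{s'}\sum_u\mathsf{addr}_{u,\mathrm{ad}(g,a)_u}+\mathsf{load}_{z^a}\Big).$$

*Dynamics.* Fix a code of length $B2^s$, with positions indexed by $(\beta,i)$. A model is specified by one codeword for each $(j,g,a,p)\in[J]\times[h]\times[A-1]\times[L]$. A pair with feature $\mathsf{wait}_j$ draws $(g,\beta,i)$ uniformly. It moves to the state with these indices in which $z^a_p$ is entry $(\beta,i)$ of codeword $(j,g,a,p)$. All other pairs move to the auxiliary state of $\mathsf{sink}$. Both assumptions hold, and $\Phi$ is the same in all models.

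The logarithm of the number of models is at least $Jh(A-1)LB2^s/8$, which has the claimed order. It remains to show that no two models can share a string.

*A separating reward.* Let $M$ and $M'$ differ in codeword $(j,g,a,p)$. Let $f_\beta(i)\in\{0,\pm1\}$ be its entry in $M'$ minus its entry in $M$. By Parseval's identity, for each $\beta$ there is $y_\beta\in\{0,1\}^s$ with

$$\Big|\sum_if_\beta(i)(-1)^{\langle i,y_\beta\rangle}\Big|\ge\|f_\beta\|_2\ge2^{-s/2}\|f_\beta\|_1 .$$

For integers $0\le k\le s$, we have $(-1)^k=\mathbb I_{\{k\ge0\}}+2\sum_{t=1}^s(-1)^t\mathbb I_{\{k\ge t\}}$. Hence there is $t_\beta\in\{0,\dots,s\}$ such that

$$\Sigma_\beta=\sum_if_\beta(i)\,\mathbb I_{\{\langle i,y_\beta\rangle\ge t_\beta\}}\qquad\text{satisfies}\qquad|\Sigma_\beta|\ge\frac{\|f_\beta\|_1}{(2s+1)2^{s/2}} .$$

Exchanging $M$ and $M'$ if necessary, the positive $\Sigma_\beta$ make up at least half of $\sum_\beta|\Sigma_\beta|$. For the other $\beta$, reset $t_\beta=s+1$, so that $\Sigma_\beta=0$. Since $\sum_\beta\|f_\beta\|_1\ge B2^s/4$, we get

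$$\frac1{B2^s}\sum_\beta\Sigma_\beta\ \ge\ \Delta:=\frac1{8(2s+1)2^{s/2}} .\tag{1}$$

Assign scores to core features as follows:

$$\mathsf{item}_{\beta,u,e}\mapsto s\,e\,y_{\beta,u},\quad\mathsf{thr}_\beta\mapsto-t_\beta,\quad\mathsf{addr}_{u,e}\mapsto-4(s+1)\mathbb I_{\{e\ne\mathrm{ad}(g,a)_u\}},\quad\mathsf{load}_z\mapsto z_p .$$

Give each of them the reward $\frac12+\frac{\text{score}}{8(s+1)}\in[0,1]$. This is a linear reward, since it is affine in $z$. An offer then pays $\frac12+\kappa S$, where $\kappa=1/(32(s+1))$. For action $a$ in group $g$,

$$S=\langle i,y_\beta\rangle-t_\beta+z^a_p .$$

For every other offer, the address contributes at most $-(s+1)$, so $S\le0$.

Let $\bar S$ be the largest $S$ at the random successor of $\mathsf{wait}_j$, and put $\Gamma(M)=\mathbb E_M[\bar S_+]$. Then $\Gamma(M)\le(s+1)/h$. For integers $k$, we have $(k+1)_+-k_+=\mathbb I_{\{k\ge0\}}$, so (1) gives $\Gamma(M')-\Gamma(M)\ge\Delta/h$.

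Give $\mathsf{wait}_j$ the reward $\eta/2-\gamma\kappa\Gamma(M)$, which lies in $[0,\eta/2]$. Give the sink and the other waiting features reward zero. We use this same reward in both models, and in both $\|Q^*\|_\infty\le1$.

*The values.* Write the optimal Q-value of $\mathsf{wait}_j$ as $\frac12+w$. In either model its Bellman equation is

$$\eta w=\gamma\big(\mathbb E[(\kappa\bar S-w)_+]-\kappa\Gamma(M)\big).$$

In $M$ the solution is $w=0$. In $M'$ the right side is positive for $w\le0$, so $w>0$. Only group $g$ can have $\bar S>0$, which gives $\mathbb E_{M'}[(\kappa\bar S-w)_+]\ge\kappa\Gamma(M')-w/h$. Therefore

$$w\ge\frac{\gamma\kappa\Delta}{\eta h+1}\ge\frac{\kappa\Delta}6>2\varepsilon .$$

No single $\theta$ is accurate for both models. ■

Two variations of this proof show that the difficulty does not come from the details of Definition 1.

First, suppose that we only ask for error $\varepsilon H$ on rewards in $[0,1]$. The bound then holds without the factor $\min\{d,\log m\}$. Take $L=1$, so that the core features are linearly independent. Let each scored core feature lead to its own auxiliary state, extend the dynamics linearly, and multiply its reward by $\eta$. The Q-values are unchanged and all rewards are at most $\eta$, so we can rescale by $H$.

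Second, the full bound holds for decoders that must output a policy with loss at most $\frac\varepsilon2\|Q^*\|_\infty$ at every state. Add one basis feature that leads to the sink, and for each $j$ add a state offering a choice between this feature and $\mathsf{wait}_j$. Give the new feature the reward $\frac12+\frac w2$, with $w$ as in $M'$. Every policy then loses at least $w/4>\varepsilon/2$ in one of the two models.

### 4.2 A matching summary

**Proposition 3** *For all $d\ge1$, $m\ge2$, $A\ge2$ and $\gamma,\varepsilon\in(0,1)$,*

$$\mathsf B(d,m,A,\gamma,\varepsilon)\ \le\ C\,\frac{d^2AH\min\{d,\log m\}}{\varepsilon^2}\,\log^8\frac{dAH}\varepsilon .$$

In the range of Proposition 2, the size is therefore $\widetilde\Theta(d^2AH/\varepsilon^2)$ when $m$ is polynomial in $d$. It is $\widetilde\Theta(d^3AH/\varepsilon^2)$ for unrestricted linear MDPs, where every pair may be a core pair. We outline the argument here and prove it in Appendix A.

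**Proof sketch** We sample successor states and describe each of their actions by about $k$ core indices drawn from $b(\cdot|x,a)$. For each dyadic $k$, we keep about $d^2H/(k\varepsilon^2)$ states and use them to estimate the difference between precisions $k$ and $k/2$. Each level costs the same number of bits. For this to work, the mean squared error at precision $k$ must be of order $\eta/k$ along an optimal trajectory, when values are scaled to $[0,1]$.

The law of total variance suggests this rate, but there are two obstacles. The first is that a noisy description of a risky action can win the maximum over actions, even if the optimal policy never takes it. We prevent this by maximizing lower confidence bounds.

The second is that confidence bounds carry an additive error $1/k$, which the variance does not control. We shrink each estimated change in value toward zero, so that this error never exceeds the change itself. What remains is controlled by adding a sum of absolute values to the square in the total variance argument (Lemmas 5 and 7).

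Finally, we compare two models with the same string by moving along their mixtures. The bound for a mixture controls the errors of both endpoints. Integrating the derivative of the optimal value then shows that the two optimal Q-functions are close. ■

## 5. Related work

Work on approximate linear programming measures size by the numbers of variables and constraints (De Farias and Van Roy, 2003; Lakshminarayanan et al., 2017). With core sets or anchors, the remaining dependence on the state space is usually handled through a simulator, and the quantity studied is the number of queries for a given reward (Yang and Wang, 2019; Shariff and Szepesvári, 2020; Wang et al., 2021; Neu and Okolo, 2023). These results do not say how much must be stored if the reward arrives after the simulator is gone.

Reward-free and multi-reward learning do consider many rewards, but they also count samples (Wagenmaker et al., 2022; Chen and Zhang, 2026). For episodic linear MDPs, Wagenmaker et al. use about $d^2\,\mathrm{poly}(H)/\varepsilon^2$ transitions. Keeping these with the features of all successor actions takes $d^3A\,\mathrm{poly}(H)/\varepsilon^2$ numbers. In our setting, the cubic dependence is necessary in general and avoidable with a small core set. The reduction to a $d\times d$ matrix for a fixed policy is classical (Parr et al., 2008). Grimm et al. (2020) and Arumugam and Van Roy (2022) propose keeping only the part of a model that matters for values. We know of no earlier matching bounds on the size of that part for linear MDPs.

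The closest mathematical work concerns sketches. With two actions, $\theta\mapsto\sum_xP_j(x)V_\theta(x)$ is the support function of a zonotope, whose approximation was studied by Bourgain et al. (1989). Li et al. (2021) prove that sketching the associated $\ell_1$ norm requires $\widetilde\Omega(d/\varepsilon^2)$ bits. Our use of Fourier analysis on the cube follows theirs. The idea of attaching extra bits that a query can select appears in lower bounds for itemset sketches (Liberty et al., 2016), where storing sampled rows is essentially optimal.

The upper bound uses several known tools: Maurey's sampling of convex combinations (Pisier, 1981), multilevel Monte Carlo (Giles, 2008), its application to nested maxima (Giles and Goda, 2019), volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023), and the total variance argument (Azar et al., 2013). The absolute values in Lemma 7 play the same role as in Tanaka's formula for local time. To our knowledge, their use in Lemma 5 to control compression error is new.

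## 6. Conclusion

We have determined, up to logarithmic factors, how many bits of the dynamics the RALP needs in order to serve all nonnegative linear rewards. The number of states plays no role, and the number of core pairs matters only through its logarithm. No reformulation can avoid the factor $AH/\varepsilon^2$.

Our upper bound concerns storage only. The decoder searches for a model consistent with the string, and we do not know an efficient decoder of the same size. The guarantee also concerns $Q^*$. Passing to the greedy policy can multiply the error by $2H$ (Singh and Yee, 1994), so for policies our bounds match at each fixed discount factor but leave the power of $H$ open.

## Appendix A. Proof of the upper bound

### A.1 A finite family of tests

We may assume that the core features span $\mathbb R^d$. For each model, fix one choice of the coefficients $b$.

Call $g\in\mathbb R^m$ *linear* if $g_j=\langle\varphi_j,\theta\rangle$ for some $\theta$. It extends to the pairs of any model by $g(x,a)=\sum_jb(j|x,a)g_j$, without changing its sup norm. Rewards and optimal Q-functions are linear, and so is $(P_jf)_{j\in[m]}$ for every function $f$ on states.

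Fix an accuracy $\alpha\in(0,1/2)$, to be chosen at the end. Let

$$n=2d,\qquad\ell=\log(16dAH/\alpha),$$

let $K$ be the least power of two with $K\ge nH/\alpha^2$, and let $\zeta=1/K$. In particular, $\zeta\le\alpha\eta$.

The first lemma is the known construction of a volumetric spanner.

**Lemma 4** *There are core indices $j_1,\dots,j_n$ and a linear map $c:\mathbb R^d\to\mathbb R^n$ such that $\varphi=\sum_ic_i(\varphi)\varphi_{j_i}$ for all $\varphi$, and $\|c(\varphi_j)\|_2\le1$ for all $j\in[m]$.*

**Proof** Choose the indices, with repetitions allowed, to maximize the determinant of $\Lambda=\sum_i\varphi_{j_i}\varphi_{j_i}^{\mathsf T}$. Let $c_i(\varphi)=\varphi_{j_i}^{\mathsf T}\Lambda^{-1}\varphi$ and $t=\|c(\varphi_j)\|_2^2=\varphi_j^{\mathsf T}\Lambda^{-1}\varphi_j$. Replacing $j_i$ by $j$ multiplies the determinant by

$$(1+t)(1-\varphi_{j_i}^{\mathsf T}\Lambda^{-1}\varphi_{j_i})+c_i(\varphi_j)^2,$$

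which must be at most one. Summing over $i$ gives $(1+t)d+t\le2d$, so $t\le1$. ■

Cover $[-1,1]^n$ by $(2n/\zeta)^n$ closed cubes of side $\zeta/n$. A *cell* is the set of distributions $\lambda$ on $[m]$ for which $c(\sum_j\lambda_j\varphi_j)$ lies in a given cube, provided this set is nonempty. Cells are compact and convex, and they cover the simplex. If $\lambda$ and $\lambda'$ share a cell, then

$$|\langle\lambda-\lambda',g\rangle|\le\zeta\|g\|_\infty\qquad\text{for every linear }g.\tag{2}$$

Assign each core index to a cell containing its point mass. Among the indices assigned to a cell, choose one as their common *label*. There are at most $m_0=\min\{m,(2n/\zeta)^n\}$ labels.

By the usual volume bound, the linear vectors in $[0,1]^m$ have a $\zeta$-net in the sup norm with at most $(3/\zeta)^d$ elements, taken from the same set. For each net point $q$ and each cell, fix a maximizer $\lambda$ over that cell of

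$$\sum_j\lambda_jq_j^2+\frac12\sum_{i,j}\lambda_i\lambda_j|q_i-q_j| .$$

We call $(q,\lambda)$ a *test*. The tests do not depend on the model, and the logarithm of their number is at most $Cd\ell$.

For a test, define

$$\chi(t)=t^2+\sum_i\lambda_i|t-q_i| .$$

On $[0,1]$, this function is convex and $3$-Lipschitz, with values in $[0,2]$. The gradient of the maximized objective at $\lambda$ is $(\chi(q_j))_j$. First-order optimality therefore gives

$$\sum_j\lambda'_j\chi(q_j)\le\sum_j\lambda_j\chi(q_j)\qquad\text{for every }\lambda'\text{ in the cell}.\tag{3}$$

Put $\chi'(u)=2u+\sum_i\lambda_i\operatorname{sign}(u-q_i)$, with $\operatorname{sign}(0)=0$, and

$$D(t,u)=\chi(t)-\chi(u)-\chi'(u)(t-u).$$

Each summand of $\chi$ contributes a nonnegative amount to $D$. If $q_i$ lies between $t$ and $u$, endpoints included, its summand contributes at least $\lambda_i|t-q_i|$. Hence

$$D(t,u)\ge(t-u)^2+\sum_{i:\ q_i\text{ between }t\text{ and }u}\lambda_i|t-q_i| .\tag{4}$$

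**Lemma 5** *For $t\in[0,1]$, $\beta>0$ and $\omega_1,\dots,\omega_m\in[0,1]$,*

$$\Big(\sum_j\lambda_j\omega_j\min\{|t-q_j|,\beta\}\Big)^2\le4\beta\sum_j\lambda_j\omega_jD(t,q_j).$$

**Proof** Split the sum on the left into $S_+$, over $q_j\ge t$, and $S_-$, over $q_j<t$. Expand $S_+^2$ and order each pair of indices so that $q_i\le q_j$. Bound the minimum by $\beta$ for $j$ and by $|t-q_i|$ for $i$, and use $\omega_i\le1$. By (4),

$$S_+^2\le2\beta\sum_{j:\,q_j\ge t}\lambda_j\omega_j\sum_{i:\,t\le q_i\le q_j}\lambda_i|t-q_i|\le2\beta\sum_{j:\,q_j\ge t}\lambda_j\omega_jD(t,q_j).$$

The same argument applies to $S_-$, and $(S_++S_-)^2\le2S_+^2+2S_-^2$. ■

Given a model $M$ and a test, let $v(x)=\max_aq(x,a)$. Let $\sigma(x,a)$ be the standard deviation of $q_j$ under $j\sim b(\cdot|x,a)$, and let

$$\sigma(x)=\min\{\sigma(x,a):\ q(x,a)\ge v(x)-2\zeta\}.$$

The *drift* and the *energy* of the test in $M$ are

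$$F_M=\sum_{j,x}\lambda_jP_j(x)\big(v(x)-q_j\big),\qquad\mathcal E_M=\sum_{j,x}\lambda_jP_j(x)\big(D(v(x),q_j)+\sigma(x)^2\big).$$

### A.2 The encoder

**Lemma 6** *Every model $M$ can be encoded in $Cd^2AH\min\{d,\log m\}\,\ell^4/\alpha^2$ bits so that, for every test, a number $\widehat F$ determined by the string and the test satisfies*

$$|\widehat F-F_M|\le C\alpha\ell\,(\mathcal E_M+\eta).$$

**Proof** Let $\rho=\frac1n\sum_iP_{j_i}$. By Lemma 4 and Assumption 2, $P_j=\sum_ic_i(\varphi_j)P_{j_i}$, so states with $\rho(x)=0$ can be ignored. For the others, put $\omega_j(x)=P_j(x)/(n\rho(x))$. Then

$$\sum_i\omega_{j_i}(x)=1,\qquad\omega_j(x)=\sum_ic_i(\varphi_j)\,\omega_{j_i}(x)\in[0,1].$$

For a fixed test, write $f_j(x)=v(x)-q_j$ and $G(x)=\sum_j\lambda_j\omega_j(x)f_j(x)$. Then $F_M=n\,\mathbb E_{x\sim\rho}[G(x)]$.

*Step 1: recording one state.* Let $k\in\{1,2,4,\dots,K\}$ and $R=\lceil C_1k\ell\rceil$, where $C_1$ is a large absolute constant. A *record of $x$ at precision $k$* contains two things.

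- For each action $a$, it lists the labels of $R$ independent draws from $b(\cdot|x,a)$.
- Each $\omega_{j_i}(x)$ is rounded, independently and without bias, to an adjacent multiple of $1/R$. The record lists the nonzero results and their positions.

The expected number of nonzero results is at most $R$. A record thus has expected length at most $Ck\ell(A\log m_0+\ell)$. It does not depend on the test.

*Step 2: reading a record.* Fix a test and a state $x$. For an action $a$, let $\mu_a$ and $\sigma_a$ be the mean and standard deviation of $q$ at the label of a draw from $b(\cdot|x,a)$. By (2),

$$|\mu_a-q(x,a)|\le\zeta,\qquad\sigma_a\le\sigma(x,a)+\zeta .$$

Let $\hat\mu_a$ and $\hat\sigma_a^2$ be the sample mean and unbiased sample variance. Theorem 10 of Maurer and Pontil (2009) states that, for $R\ge2$ independent copies of a $[0,1]$-valued variable, $|\hat\sigma_a-\sigma_a|\le\sqrt{2u/(R-1)}$ with probability at least $1-2e^{-u}$. Apply this and Bernstein's inequality with $u=R/(4k)$. Except with probability $4Ae^{-R/(4k)}$, all actions satisfy

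$$|\hat\mu_a-\mu_a|\le\frac{\sigma_a}{\sqrt k}+\frac1k,\qquad|\hat\sigma_a-\sigma_a|\le\frac1{\sqrt k}.\tag{5}$$

On this event, the number $\hat\mu_a-\hat\sigma_a/\sqrt k-2/k$ lies in $[\mu_a-2\sigma_a/\sqrt k-4/k,\ \mu_a]$. Let $\hat v$ be the maximum of these numbers over $a$, clipped to $[0,1]$. Using the action that defines $\sigma(x)$, and $\zeta\le1/k$, we obtain

$$|\hat v-v(x)|\le\frac{2\sigma(x)}{\sqrt k}+\frac9k .$$

The shrinkage map $T_\beta(t)=\operatorname{sign}(t)(|t|-\beta)_+$ is $1$-Lipschitz. If $|t'-t|\le\beta$, then $T_\beta(t')$ lies between $0$ and $t$, within $2\beta$ of $t$. So on the event (5), the estimate $\hat f_j=T_{9/k}(\hat v-q_j)$ satisfies

$$|\hat f_j-f_j|\le\frac{2\sigma(x)}{\sqrt k}+\min\Big\{|f_j|,\frac{18}k\Big\}.$$

Next, substitute the rounded weights into $\sum_ic_i(\varphi_j)\omega_{j_i}$. Since $\|c(\varphi_j)\|_2\le1$, Hoeffding's inequality shows that the result is within $1/k$ of $\omega_j$, except with probability $2e^{-2R^2/k^2}$. Subtract $1/k$ and clip to $[0,1]$ to define $\hat\omega_j$. Outside this exceptional event,

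$$0\le\omega_j-\hat\omega_j\le\min\{\omega_j,2/k\}\le\sqrt{2\omega_j/k}.$$

Let $I_j$ indicate that either (5) or this bound for index $j$ fails. For large $C_1$, we have $\mathbb E[I_j]\le\eta/(nK)$ for each $j$. In all cases,

$$|\hat\omega_j\hat f_j-\omega_jf_j|\le\frac{2\omega_j\sigma(x)}{\sqrt k}+\omega_j\min\Big\{|f_j|,\frac{18}k\Big\}+|f_j|\sqrt{\frac{2\omega_j}k}+2I_j .$$

Define $G_k=\sum_j\lambda_j\hat\omega_j\hat f_j$. Average the last display over $j\sim\lambda$ and square it. We bound the second term by Lemma 5 and the other three by Jensen's inequality, using $\omega_j\le1$ and $f_j^2\le D(v(x),q_j)$. No union bound over $j$ is needed. This gives

$$\mathbb E\big[(G_k-G(x))^2\,\big|\,x\big]\le\frac Ck\sum_j\lambda_j\omega_j(x)\big(\sigma(x)^2+D(v(x),q_j)\big)+\frac{C\eta}{nK}.$$

Since $n\rho(x)\omega_j(x)=P_j(x)$, averaging over $x\sim\rho$ yields

$$n\,\mathbb E\big[(G_k-G)^2\big]\le\frac Ck(\mathcal E_M+\eta).\tag{6}$$

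With the convention $G_{1/2}=0$, this also holds for $k=1/2$, because $n\mathbb E[G^2]\le\mathcal E_M$ by Jensen's inequality and (4).

*Step 3: combining the levels.* Let $\Xi\le Cd\ell$ be an integer such that $e^\Xi$ is at least eight times the number of pairs of a test and a level. At level $k$, draw $N_k=\Xi K/k$ independent states from $\rho$. For each, store a record at precision $k$ and, if $k>1$, another at precision $k/2$. The identity of the state is not stored.

For a given test, these records provide $N_k$ independent copies of $Y_k=G_k-G_{k/2}$. By (6), $n\mathbb E[Y_k^2]\le C(\mathcal E_M+\eta)/k$. Clip the copies to $[-u_k,u_k]$, where $u_k=1/(\alpha k)$, and let $\bar Y_k$ be their average.

Clipping changes the mean by at most $\mathbb E[Y_k^2]/u_k$. By Bernstein's inequality, except with probability $2e^{-\Xi}$, the average is within $\mathbb E[Y_k^2]/u_k+2u_k\Xi/N_k$ of its own mean. Since $n/K\le\alpha^2\eta$, it follows that

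$$n\,|\bar Y_k-\mathbb E[Y_k]|\le2\alpha k\,n\mathbb E[Y_k^2]+\frac{2n}{\alpha K}\le C\alpha(\mathcal E_M+\eta).$$

With probability at least $3/4$, this holds for all tests and levels.

Set $\widehat F=n\sum_k\bar Y_k$. The means $\mathbb E[Y_k]$ telescope to $\mathbb E[G_K]$, and (6) gives

$$n\,|\mathbb E[G_K-G]|\le\sqrt{Cn(\mathcal E_M+\eta)/K}\le C\alpha(\mathcal E_M+\eta).$$

There are at most $C\ell$ levels, so the error bound follows.

The expected total length is at most $C\,\Xi K\ell^2(A\log m_0+\ell)$. Here $K\le4dH/\alpha^2$ and $\log m_0\le C\ell\min\{d,\log m\}$. By Markov's inequality, some outcome is both accurate and at most twice as long as expected. We pad that outcome to a fixed length and use it as the encoding. ■

### A.3 Proof of Proposition 3

A deterministic policy $\pi$ defines a Markov chain on $[m]$: from $j$, draw $x\sim P_j$ and then move to an index drawn from $b(\cdot|x,\pi(x))$. Let $T^\pi$ be its transition matrix. On the core, $Q^\pi=r+\gamma T^\pi Q^\pi$. The *core occupancy* of $\pi$ from $j_0$ is row $j_0$ of $\eta(I-\gamma T^\pi)^{-1}$.

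The next lemma shows that the tests relevant to planning have small energy.

**Lemma 7** *Let $r\ge0$ be a linear reward with $\|Q^*\|_\infty=1$ in a model $M$. Let $\lambda^*$ be the core occupancy, from some $j_0$, of a deterministic policy $\pi$ that is greedy for $Q^*$. Form a test $(q,\lambda)$ from a net point within $\zeta$ of $Q^*$ and a cell containing $\lambda^*$. Then $\mathcal E_M\le26\eta$.*

**Proof** We have $q(x,\pi(x))\ge v(x)-2\zeta$, so $\sigma(x,\pi(x))\ge\sigma(x)$. Let $\psi(x)=\chi(v(x))+\sigma(x)^2\in[0,3]$. Since $\chi(t)-t^2$ is convex,

$$\sum_ib(i|x,\pi(x))\chi(q_i)\ge\chi\big(q(x,\pi(x))\big)+\sigma(x,\pi(x))^2\ge\psi(x)-6\zeta .$$

Let $\lambda^+$ be the distribution after one step of the chain from $\lambda^*$. The flow equation $\lambda^*=\eta e_{j_0}+\gamma\lambda^+$ gives $\lambda^+-\lambda^*=\eta(\lambda^+-e_{j_0})$. Therefore

$$\sum_j\lambda^*_jP_j\psi\le\sum_i\lambda_i^+\chi(q_i)+6\zeta\le\sum_j\lambda^*_j\chi(q_j)+2\eta+6\zeta .$$

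Now replace $\lambda^*$ by $\lambda$, using (2) on the left and (3) on the right:

$$\sum_j\lambda_j\big(P_j\psi-\chi(q_j)\big)\le2\eta+9\zeta .$$

The energy equals this sum minus $\sum_j\lambda_j\chi'(q_j)(P_jv-q_j)$. By the Bellman equation,

$$|P_jv-q_j|\le|\eta P_jV^*-r_j|+2\zeta\le\eta+r_j+2\zeta .$$

Also $\langle\lambda^*,r\rangle=\eta Q^*_{j_0}\le\eta$ and $0\le r\le1$, so (2) gives $\langle\lambda,r\rangle\le\eta+\zeta$. Since $|\chi'|\le3$, we conclude that $\mathcal E_M\le8\eta+18\zeta\le26\eta$. ■

**Proof of Proposition 3** Use the encoder of Lemma 6. Given a string, the decoder selects a fixed model $M'$ with that string, solves its RALP for the requested reward, and returns the solution. We must show that if $M$ has the same string, the two optimal Q-functions are close on the core. Assumption 1 then extends the bound to all pairs of $M$. The case $r=0$ is trivial.

For $\tau\in[0,1]$, define a model $M_\tau$ on the disjoint union of the two state spaces. It keeps the features and coefficients of $M$ and $M'$, and has transition parameter $W_\tau=[(1-\tau)W,\ \tau W']$. This is a valid model because all features lie in the convex hull of the common core features.

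Let $Q_\tau\in\mathbb R^m$ be its optimal Q-function on the core, and let $Z_\tau=\|Q_\tau\|_\infty>0$. The endpoints $Q_0$ and $Q_1$ are the optimal Q-functions of $M$ and $M'$. Each coordinate of $Q_\tau$ is a maximum of finitely many smooth policy values. It is therefore Lipschitz, and at almost every $\tau$ its derivative equals that of the value of a policy optimal at $\tau$.

Fix such a $\tau\in(0,1)$ and an index $j_0$. Apply Lemma 7 to $M_\tau$ with reward $r/Z_\tau$, and let $V^*$, $\lambda^*$ and $(q,\lambda)$ be the resulting objects. Differentiating the policy evaluation equation gives

$$\frac1{Z_\tau}\frac{\mathrm dQ_\tau(j_0)}{\mathrm d\tau}=\gamma H\sum_j\lambda^*_j\big(P'_jV^*-P_jV^*\big).\tag{7}$$

The sum has absolute value at most one. By (2) and $\|v-V^*\|_\infty\le\zeta$, it is also within $3\zeta$ of $F_{M'}-F_M$.

Energies are nonnegative, and their definition gives

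$$(1-\tau)\mathcal E_M+\tau\mathcal E_{M'}=\mathcal E_{M_\tau}\le26\eta .$$

The two models have the same estimate $\widehat F$, so Lemma 6 implies

$$|F_{M'}-F_M|\le\frac{C\alpha\ell\,\eta}{\tau(1-\tau)} .$$

As $\zeta\le\alpha\eta$, the absolute value of (7) is at most

$$p(\tau)=\min\Big\{H,\ \frac{C\alpha\ell}{\tau(1-\tau)}\Big\}.$$

Use the first bound within $\alpha\eta$ of the endpoints and the second elsewhere. This gives $I=\int_0^1p(\tau)\,\mathrm d\tau\le C\alpha\ell^2$.

Since $j_0$ was arbitrary, $|\mathrm dZ_\tau/\mathrm d\tau|\le p(\tau)Z_\tau$ almost everywhere. Thus $Z_\tau\le e^IZ_0$, and

$$\|Q_1-Q_0\|_\infty\le Ie^I\,\|Q_0\|_\infty .$$

Take $\alpha$ to be a sufficiently small constant multiple of $\varepsilon/\log^2(dAH/\varepsilon)$. Then $I\le\varepsilon/2$, so $Ie^I\le\varepsilon$. Substituting this $\alpha$ into the length bound of Lemma 6 completes the proof. ■
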